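# MARGINAL PRICES AT PARETO OPTIMA IN TOPOLOGICAL VECTOR SPACES: NON-CONVEX NORMAL CONES AND AN EXACT CONDITION

Claude

*Autonomous unpublished manuscript*

We prove a second welfare theorem for non-convex economies with finitely many agents and an arbitrary topological vector space of commodities. If one preferred set or production set is epi-Lipschitzian, a locally non-satiated weak Pareto optimum is supported by a non-zero price in a normal cone which is contained in those of Clarke and Ioffe, and which can be strictly smaller than Mordukhovich's, even in the plane. The same conclusion holds for proper economies in locally convex-solid vector lattices. Both results follow from a necessary and sufficient condition for the existence of such a price.

## 1. Introduction

Without convexity, one can only ask that the prices attached to a Pareto optimum satisfy first-order conditions for every agent. Since Guesnerie (1975), these conditions have been expressed by normal cones, and a smaller cone gives a stronger theorem. Bonnisseau and Cornet (1988) obtained such prices in every topological vector space, for Clarke's normal cone, when one of the sets involved is epi-Lipschitzian. They also allowed the polars of other convex cones of tangent vectors. Their proof separates convex cones, so all their pricing rules are convex.

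Later work reached smaller, non-convex cones by restricting the commodity space. Khan used Mordukhovich's cone in finite dimensions (1999) and Ioffe's approximate cone in ordered locally convex spaces (1991). In Banach spaces, Borwein and Jofré (1998) and Jofré and Rivera (2006) only need one set to be compactly epi-Lipschitzian; see also Ioffe (2009). In Asplund spaces, Mordukhovich (2000), Malcolm and Mordukhovich (2001) and Habte and Mordukhovich (2011) use limiting normals and normal compactness. Florenzano, Gourdel and Jofré (2006) replace interiority by properness in Banach lattices. The Banach space results rest on Ekeland's principle, hence on completeness, as do recent separation theorems such as that of Cuong and Kruger (2024).

We obtain non-convex pricing rules with no restriction on the space. To this end we define two cones $\lambda\subset\Lambda$, both contained in Clarke's. In a Banach space, $\Lambda$ is the nucleus of Ioffe's G-normal cone. In finite dimensional or reflexive spaces it is Mordukhovich's cone, and $\lambda$ can be strictly smaller.

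Theorem 2.1 provides a price in the smaller cone $\lambda$ under the epi-Lipschitzian assumption of Bonnisseau and Cornet. It therefore sharpens their conclusion in every topological vector space and, under this assumption, it also sharpens the conclusions known in Banach spaces for the G-cone. Corollary 2.1 gives the same conclusion under properness, a case which they left aside in their Remark 2.2. It covers all locally convex-solid vector lattices, such as $L_\infty$ with the Mackey topology, as well as a space of differentiated commodities. Theorem 3.1 gives a necessary and sufficient condition for the existence of a non-zero price, for each of the two cones. It assumes no norm, local convexity, completeness, closedness or compactness. We deduce from it the compactly epi-Lipschitzian theorem for Banach spaces, and we show that this theorem is false in the Fréchet space of all sequences. Public goods are not treated.

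Section 2 presents the model, the cones and Theorem 2.1. Section 3 states Theorem 3.1 and compares it with earlier results. Section 4 contains the proofs, in which a finite price adjustment process takes the place of Ekeland's principle.

## 2. The model and a first theorem

The commodity space $L$ is a real topological vector space with continuous dual $L^*$. There are $m$ consumers, $n$ firms and a total endowment $\omega$. Firm $j$ has a production set $Y_j\subset L$. Consumer $i$ has a consumption set $X_i\subset L$ and, at each profile $x$ of consumptions, a set $P_i(x)\subset X_i$ of strictly preferred bundles.

**Definition 2.1.** An allocation $((x_i),(y_j))\in\prod X_i\times\prod Y_j$ is *feasible* if $\sum x_i=\omega+\sum y_j$. A feasible allocation $((x_i^*),(y_j^*))$ is a *weak Pareto optimum* if no feasible allocation satisfies $x_i\in P_i^*:=P_i(x^*)$ for all $i$. It is *locally non-satiated* if $x_i^*\in\operatorname{cl}P_i^*$ for all $i$.

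We write $\mathcal N$ for the family of balanced open neighborhoods of $0$, and co for the convex hull. Let $C\subset L$ and $x\in\operatorname{cl}C$. An *approach* is a net $(c_\alpha,t_\alpha)$ in $\operatorname{cl}C\times(0,\infty)$ converging to $(x,0)$. It is *linear* if $(c_\alpha-x)/t_\alpha$ is the sum of a net with bounded range and a net converging to $0$.

Clarke's tangent cone $T_C(x)$ consists of the vectors $v$ such that, for every approach and every $N\in\mathcal N$, the set $c_\alpha+t_\alpha(v+N)$ eventually meets $\operatorname{cl}C$. Its negative polar $N_C(x)$ is Clarke's normal cone. The set $C$ is *epi-Lipschitzian* at $x$ if there are $v\in L$, $W\in\mathcal N$ and $\varepsilon>0$ such that
$$c+t(v+W)\subset C\quad\text{for all }c\in C\cap(x+W),\ t\in(0,\varepsilon).$$

**Definition 2.2.** A set $D\subset L$ is *blocked* (resp. *linearly blocked*) for $C$ at $x$ if there is $U\in\mathcal N$, called a *margin*, with the following property. For every finite $A\subset D$ and every $B\subset U$ with bounded convex hull, there are $N\in\mathcal N$ and an approach (resp. a linear approach) such that
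$$[c_\alpha+t_\alpha(A+\operatorname{co}B+N)]\cap\operatorname{cl}C=\emptyset\quad\text{for all }\alpha.\tag{1}$$
Writing $\{p\ge1\}$ for $\{v\mid p\cdot v\ge 1\}$, we let
$$\Lambda_C(x)=\{p\in L^*\mid \{p\ge1\}\text{ is blocked}\},$$
$$\lambda_C(x)=\{p\in L^*\mid \{p\ge1\}\text{ is linearly blocked}\}.$$

In a normed space one may replace $\operatorname{co}B+N$ by a ball whose radius does not depend on $A$. For a firm, Clarke's rule says that each profitable change is infeasible from some plans close to $x$. The rule $\Lambda$ says that any finitely many profitable changes are infeasible from the *same* plans. The rule $\lambda$ adds that the distance from these plans to $x$ is at most of the order of the changes. This last restriction follows the idea of Treiman's (1995) linear generalized gradient.

**Proposition 2.1.** *Let $C\subset L$ and $x\in\operatorname{cl}C$.*

(a) *The sets $\lambda_C(x)$ and $\Lambda_C(x)$ are cones containing $0$ and depend only on $\operatorname{cl}C$. One has $\lambda_C(x)\subset\Lambda_C(x)\subset N_C(x)$.*

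(b) *If $C$ is convex, the three cones equal $\{p\in L^*\mid p\cdot c\le p\cdot x\text{ for all }c\in C\}$.*

(c) *Let $L$ be normed and $C=\{f\le0\}$, where $f(x)=0$ and $f$ has a Fréchet derivative $f'(x)\neq0$ at $x$. Then $\lambda_C(x)=\mathbb R_+f'(x)$.*

**Theorem 2.1.** *Let $((x_i^*),(y_j^*))$ be a locally non-satiated weak Pareto optimum. Assume one of the following.*

(i) *Some $P_i^*$ is epi-Lipschitzian at $x_i^*$, or some $Y_j$ is epi-Lipschitzian at $y_j^*$.*

(ii) *There are a non-empty open convex set $O$, a set $W\in\mathcal N$ and a sequence of positive numbers $t_\nu\to0$ such that*
$$\omega+\sum_j y_j-\sum_i x_i\notin t_\nu O$$
*for all $\nu$, all $x_i\in P_i^*\cap(x_i^*+W)$ and all $y_j\in Y_j\cap(y_j^*+W)$.*

*Then there is a non-zero $p^*\in L^*$ such that*
$$-p^*\in\lambda_{P_i^*}(x_i^*)\ \text{ for all } i,\qquad p^*\in\lambda_{Y_j}(y_j^*)\ \text{ for all } j.\tag{2}$$
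*In case* (ii), *given $e\in O$, one can also require $p^*\cdot e>0$.*

By Proposition 2.1(a), case (i) implies Theorem 2.1 of Bonnisseau and Cornet for weak optima. Their variant for Pareto optima, in which $m>1$ and only $\operatorname{cl}P_i^*$ is epi-Lipschitzian, follows as well when $\operatorname{cl}P_i^*\subset X_i$. Indeed, such an optimum remains a weak optimum when this one set $P_i^*$ is replaced by its closure.

**Remark 2.1.** Both inclusions in Proposition 2.1(a) can be strict for epi-Lipschitzian sets in $\mathbb R^2$, where $\Lambda$ is Mordukhovich's cone (see section 3).

At the inward kink $(-1,0)$ of $\{y_1\le0,\ y_2\le\max(0,-1-y_1)\}$, the cone $\Lambda$ consists of the two rays through $(0,1)$ and $(1,1)$. Clarke's cone is their convex hull.

For $\{y_2\le-2y_1+y_1^2\sin(1/y_1)\}$ at the origin, Mordukhovich's and Clarke's cones allow all prices $(r,1)$ with $1\le r\le3$. By Proposition 2.1(c), $\lambda$ allows only $r=2$, the actual marginal productivity.

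We turn to positive cones which may have an empty interior. Let $L$ be ordered by a convex cone $L_+$ containing $0$, and consider the following property.

**(R)** For every $W\in\mathcal N$ there is $V\in\mathcal N$ such that, if $a_1,a_2\ge0$, $w\in V$ and $a_1+a_2+w\ge0$, then $w=w_1+w_2$ with $w_h\in W$ and $a_h+w_h\ge0$ for $h=1,2$.

**Corollary 2.1.** *Let $L$ be locally convex and satisfy* (R), *and let $\omega\ge0$. Let $((x_i^*),(y_j^*))$ be a locally non-satiated weak Pareto optimum with $P_i^*\subset L_+$ for all $i$. Assume that there are $e_i,e_j'\ge0$, $W\in\mathcal N$ and $\varepsilon>0$ such that, for all $i$, $j$ and $t\in(0,\varepsilon)$,*

(P) *if $x\in P_i^*\cap(x_i^*+W)$, then $[x+t(e_i+W)]\cap L_+\subset P_i^*$;*

(Y) *if $y\in Y_j\cap(y_j^*+W)$, then $[y-t(e_j'+W)]\cap(\hat y-L_+)\subset Y_j$ for some $\hat y$ with $\hat y\ge0$ and $\hat y\ge y$.*

*Then* (2) *holds for some $p^*\in L^*$ with $p^*\cdot(\sum e_i+\sum e_j')>0$.*

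Conditions (P) and (Y) are local forms of the uniform properness of Mas-Colell (1986), without convexity. In a lattice, the natural choice is $\hat y=y^+$.

**Remark 2.2.** Property (R) holds in two classes of spaces which are not covered by the Banach lattice setting of Florenzano, Gourdel and Jofré.

First, let $L$ be a locally convex-solid vector lattice. Since $w^-\le a_1+a_2$, the Riesz decomposition gives $w^-=u_1+u_2$ with $0\le u_h\le a_h$. Take $w_1=w^+-u_1$ and $w_2=-u_2$. Then $|w_h|\le|w|$, so any $V$ contained in a solid subset of $W$ will do.

Second, let $L$ be the space of finite signed measures on a compact set $S\subset\mathbb R^d$ of commodity characteristics, with the norm
$$\|w\|=\sup\Big\{\int f\,dw\ \Big|\ |f|\le1,\ \operatorname{Lip}f\le1\Big\}.$$
Put $\mu=a_1+a_2$ and $\mu'=\mu+w$. By Piccoli and Rossi (2016), there is a measure $\gamma\ge0$ on $S\times S$, with marginals $\gamma_1\le\mu$ and $\gamma_2\le\mu'$, such that
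$$\|w\|=(\mu-\gamma_1)(S)+(\mu'-\gamma_2)(S)+\int|s-s'|\,d\gamma .$$
Write $a_1=\theta\mu$ with $0\le\theta\le1$, and let $a_1'$ be the second marginal of $\theta(s)\gamma$. Then $0\le a_1'\le\mu'$ and, for $f$ as above,
$$\int f\,d(a_1'-a_1)=\int\theta(s)\,(f(s')-f(s))\,d\gamma-\int\theta f\,d(\mu-\gamma_1)\le\|w\|.$$
So (R) holds with $w_1=a_1'-a_1$ and $w_2=w-w_1$, whose norms are at most $2\|w\|$.

## 3. An exact condition and the link with the Banach space theory

We first locate $\Lambda$ among the known cones. Let $f$ be either the distance function $d_C$ in a normed space, or the indicator function $\delta_C$ of a closed set, equal to $0$ on $C$ and $+\infty$ elsewhere. The approximate subdifferential $\partial_Af(x)$ of Ioffe (1986, 1989) is the set of $p\in L^*$ with the following property. For every finite dimensional subspace $F$ there are nets $y_\alpha\to x$ and $\ell_\alpha\to p|_F$ such that $f(y_\alpha)$ is finite and $\ell_\alpha$ is a Fréchet subgradient at $0$ of the function $u\mapsto f(y_\alpha+u)$ on $F$.

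**Proposition 3.1.** *Let $C\subset L$ and $x\in\operatorname{cl}C$.*

(a) *If $L$ is normed, then $\Lambda_C(x)=\bigcup_{r>0}r\,\partial_Ad_C(x)$.*

(b) *If $C$ is closed, then $\Lambda_C(x)$ is contained in Ioffe's approximate normal cone $\partial_A\delta_C(x)$.*

(c) *If $L$ is locally convex, then $N_C(x)$ is the weak-star closed convex hull of $\Lambda_C(x)$.*

The union in (a) is the nucleus of the G-normal cone. For a closed subset of an Asplund space it contains Mordukhovich's limiting normal cone. The two coincide if the space is also weakly compactly generated, in particular if it is reflexive [Mordukhovich and Shao (1996, section 9)]. In other Asplund spaces we do not claim that our prices are limiting normals.

It is convenient to treat all agents alike. Put $k=m+n$, and list the pairs $(-P_i^*,-x_i^*)$ and $(Y_j,y_j^*)$ as $(C_h,z^h)$, $h=1,\dots,k$. Let
$$C=\prod_h C_h,\qquad z=(z^1,\dots,z^k),\qquad \sigma(b)=\sum_hb^h\quad(b\in L^k).$$
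For $c\in C$, the vector $\sigma(c-z)$ is the surplus $\omega+\sum y_j-\sum x_i$. Weak Pareto optimality means that it is never $0$. Condition (2) reads $p^*\in\bigcap_h\lambda_{C_h}(z^h)$.

A subset of $L^k$ is *jointly blocked* if it satisfies Definition 2.2 for $C$ at $z$, each agent being allowed his own scale. That is, an approach now consists of $k$ approaches $(c_\alpha^h,t_\alpha^h)$ with a common index set, and $t_\alpha b$ means $(t_\alpha^hb^h)_h$. The set is *jointly linearly blocked* if these $k$ approaches can be taken linear.

**Theorem 3.1.** *Let $C_1,\dots,C_k$ be arbitrary subsets of a topological vector space $L$, let $z^h\in\operatorname{cl}C_h$, and let $e\in L$. The following are equivalent.*

(a) *There is $p^*\in\bigcap_h\Lambda_{C_h}(z^h)$ [resp. $p^*\in\bigcap_h\lambda_{C_h}(z^h)$] with $p^*\cdot e>0$.*

(b) *The set $\sigma^{-1}(e)$ is jointly blocked [resp. jointly linearly blocked].*

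The elements of $\sigma^{-1}(e)$ are the ways of dividing among the agents the task of saving the bundle $e$. Thus a non-zero marginal price exists exactly when, for some bundle, any finitely many such divisions fail simultaneously near the allocation, with a uniform margin. Condition (b) does not mention prices. Optimality and interiority assumptions serve only to verify it. Since (b) is necessary, every hypothesis which guarantees a non-zero price in the cones $\Lambda$, or in smaller ones, implies the first form of (b) for some $e$.

Our first consequence removes the convexity of the cones from Theorem 3.1 of Bonnisseau and Cornet. For $S\subset L$ and $x\in\operatorname{cl}S$, let $I_S(x)$ be the set of $v$ such that, for some $N\in\mathcal N$, $x+t(v+N)\subset S$ for all small $t>0$. Let $J_S(x)$ be the set of $v$ such that, for every $N\in\mathcal N$, $x+t(v+N)$ meets $S$ for all small $t>0$. These are their cones $k_S(x)$ and $t_S(x)$.

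**Corollary 3.1.** *At a locally non-satiated weak Pareto optimum, let $T_h\subset J_{C_h}(z^h)$, $h=1,\dots,k$, be non-empty cones, not necessarily convex. Assume that $T_h+Q\subset I_{C_h}(z^h)$ for one index $h$ and some non-empty open convex cone $Q$. Then $\bigcap_h\lambda_{T_h}(0)$ contains a non-zero price.*

If the cones are convex, $\lambda_{T_h}(0)$ is the polar of $T_h$, and their assumption $\emptyset\ne\operatorname{int}T_h\subset I_{C_h}(z^h)$ gives ours with $Q=\operatorname{int}T_h$. Limiting normals to non-convex tangent cones were used earlier by Mordukhovich and Phan (2012).

A set $S$ is *compactly epi-Lipschitzian* at $x$ [Borwein and Strojwas (1985)] if there are a compact set $K$ and $W\in\mathcal N$ such that $[S\cap(x+W)]+tW\subset S+tK$ for all small $t>0$.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $L$ be normed and let some $\operatorname{cl}C_h$ be compactly epi-Lipschitzian at $z^h$. Let $W\in\mathcal N$ and $Z=\sum_h[(\operatorname{cl}C_h-z^h)\cap W]$. Assume either that $0\notin\operatorname{int}\operatorname{cl}Z$, or that $L$ is complete and $0\notin\operatorname{int}Z$. Then $\bigcap_h\Lambda_{C_h}(z^h)$ contains a non-zero price.*

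The complete case is, for the G-cone, the known theorem [Borwein and Jofré (1998), Jofré and Rivera (2006)]. The qualification conditions of that literature ensure that $0\notin\operatorname{int}Z$ at an optimum.

**Remark 3.1.** Corollary 3.2 fails in Fréchet spaces, even for Clarke's cone. Let $L=\mathbb R^2\times\mathbb R^{\mathbb N}$ with the product topology, and let $\omega=0$. There is one consumer, with consumption set $L$ and utility $u(a,b,\zeta)=a-\sqrt{|b|}$. There is one firm, with the closed production set
$$Y=\{(a,b,\zeta)\mid |b|\ge a^2\text{ and, for each integer }r\ge1,\ |b|\ge ra^2\text{ or }\zeta_r\le-1\}.$$
The allocation $x^*=y^*=0$ is a locally non-satiated optimum. The set $\operatorname{cl}P^*$ is compactly epi-Lipschitzian, with $K=[-1,1]^2\times\{0\}$. The open set $P^*$ does not meet $Z$, because $\operatorname{cl}P^*+P^*\subset P^*$. Hence $0\notin\operatorname{int}\operatorname{cl}Z$.

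We claim that $T_Y(0)=L$, so that $N_Y(0)=\{0\}$. Let $v=(v_a,v_b,(v_r))$ with $|v_a|,|v_b|\le1$. Consider an approach $((a,b,\zeta),t)$, omitting its index. For each $r$ we eventually have $\zeta_r>-1$. So $a^2=\eta|b|$ with $\eta\ge0$ and $\eta\to0$. Put $\varepsilon=\sqrt{\eta+t}$, which is eventually at most $1/2$. Let $a'=a+tv_a$ and $b'=b+tv_b\pm\varepsilon t$, with the sign for which $|b'|=|b+tv_b|+\varepsilon t$. Then
$$|b'|\ge\varepsilon\max(|b|,t),\qquad a'^2\le2\eta|b|+2t^2\le2\varepsilon^2\max(|b|,t)\le2\varepsilon|b'|.$$
Let $\zeta_r'=\zeta_r+tv_r$ if $r\le1/(2\varepsilon)$, and $\zeta_r'=-1$ otherwise. Then $(a',b',\zeta')\in Y$, and $(a'-a,b'-b,\zeta'-\zeta)/t$ converges to $v$ in each coordinate. This proves the claim. In particular, "epi-Lipschitzian" cannot be replaced by "compactly epi-Lipschitzian" in Theorem 2.1(i).

## 4. Proofs

Theorem 3.1 rests on a separation lemma for blocked sets. Note first that if $D$ is blocked with margin $U$ and $r>0$, then $rD$ is blocked with margin $rU$, as one sees by replacing $t_\alpha$ with $t_\alpha/r$. This holds for all the variants of blocking.

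**Lemma 4.1.** *In the setting of Theorem 3.1, let $D$ be a non-empty convex subset of $E=L^k$ which is jointly blocked (resp. jointly linearly blocked). Then there is $\pi\in E^*$ such that the half-space $\{\pi\ge1\}$ contains $D$ and is jointly blocked (resp. jointly linearly blocked).*

*Proof.* In the linear case, "approach" means "linear approach" throughout. Let $U$ be a margin for $D$, and let $q$ be the gauge of $\operatorname{co}U$, a continuous seminorm. Let $\Pi$ be the set of linear functionals $\pi$ with $|\pi|\le q$. It is a convex weak-star compact subset of $E^*$. By the Hahn–Banach theorem, $q(w)=\max_{\pi\in\Pi}\pi\cdot w$ for all $w$.

By rescaling, it suffices to find $\pi\in\Pi$ such that $\pi\ge1/2$ on $D$ and $U$ is a margin for $\{\pi\ge2\}$. Suppose that there is none.

*Step 1: reduction to finitely many directions.* Let $A\subset E$ be finite, and let $B\subset U$ have a bounded convex hull. Call $(A,B)$ *available* if (1) fails for every $N$ and every approach.

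By assumption, each $\pi\in\Pi$ either satisfies $\pi\cdot d<1/2$ for some $d\in D$, or satisfies $\pi>1$ on $A$ for some available pair $(A,B)$. For fixed $d$ or $A$, these conditions are weak-star open. By compactness there are a finite set $D_0\subset D$ and finitely many available pairs $(A_r,B_r)$ such that every $\pi\in\Pi$ satisfies
$$\pi\cdot d<\tfrac12\ \text{ for some }d\in D_0,\qquad\text{or}\qquad\pi>1\text{ on }A_r\ \text{ for some }r.\tag{3}$$

Give the span $F$ of $D_0\cup\bigcup_rA_r$ a Euclidean norm $|\cdot|$, and let $\Gamma$ be the largest norm of an element of this finite set. The restrictions to $F$ of the elements of $\Pi$ form a compact convex subset $\Pi_F$ of $F^*\cong F$. Let $\Delta$ be its diameter. Fix an integer $\nu\ge1$ with
$$(\Delta^2/2+\Gamma^2)\sqrt\nu\le\nu/4 .$$

*Step 2: choice of an approach.* A *record* is a list of $\nu$ elements $d_1,\dots,d_\nu$ of $D_0$ and $s$ elements $a_1,\dots,a_s$ of $\bigcup_rA_r$, with $0\le s<\nu$ and repetitions allowed, such that
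$$q(w)<\nu-s,\qquad\text{where } w=\sum_{i=1}^s a_i-\sum_{i=1}^\nu d_i .$$
There are finitely many records. For each of them, $w/(\nu-s)$ lies in $\operatorname{co}U$, hence in the convex hull of a finite subset of $U$.

Let $B\subset U$ be the union of these finite subsets and of the sets $B_r$. Its convex hull is bounded, since the convex hull of finitely many non-empty bounded convex sets $M_l$ lies in $\sum_l[0,1]M_l$. Let $A$ be the finite set of all averages of $\nu$ elements of $D_0$. Since $D$ is convex, $A\subset D$. We can therefore fix $N$ and an approach $(c_\alpha,t_\alpha)$ which satisfy (1) for $A$ and $B$.

*Step 3: the adjustment process.* We construct prices $\pi_l\in\Pi_F$, vectors $g_l\in F$ and a current approach $(c_\alpha',t_\alpha)$. We pass to a subnet finitely many times without changing notation. Start with $\pi_1=0$ and $c_\alpha'=c_\alpha$. By (3), each stage $l$ is of one of two kinds.

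*First kind.* If $\pi_l\cdot d<1/2$ for some $d\in D_0$, put $g_l=d$ and leave the approach unchanged.

*Second kind.* Otherwise, choose $r$ with $\pi_l>1$ on $A_r$. Every tail of $(c_\alpha',t_\alpha/\nu)$ is an approach, and $(A_r,B_r)$ is available. So, for every index $\alpha_0$ and every $N'\in\mathcal N$, there is $\alpha\ge\alpha_0$ such that
$$[c_\alpha'+(t_\alpha/\nu)(A_r+\operatorname{co}B_r+N')]\cap\operatorname{cl}C\ne\emptyset .$$
This defines a subnet indexed by the pairs $(\alpha_0,N')$. Since $A_r$ is finite, along a further subnet there are a fixed $a\in A_r$, points $u_\alpha\in\operatorname{co}B_r$ and vectors $\xi_\alpha\to0$ with
$$c_\alpha'+(t_\alpha/\nu)(a+u_\alpha+\xi_\alpha)\in\operatorname{cl}C .$$
Take these points as the new $c_\alpha'$, and put $g_l=-a$. As $\operatorname{co}B_r$ is bounded, $(c_\alpha',t_\alpha)$ is again an approach, and it is linear if the previous one was.

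In both cases, let $\pi_{l+1}$ be the Euclidean projection of $\pi_l+g_l/\sqrt\nu$ on $\Pi_F$. Stop as soon as $\nu$ stages of the first kind have occurred.

*Step 4: the process yields a record.* Projection on $\Pi_F$ is non-expansive. Hence, for every $\pi\in\Pi_F$,
$$|\pi_{l+1}-\pi|^2\le|\pi_l-\pi|^2+\frac{2}{\sqrt\nu}(\pi_l-\pi)\cdot g_l+\frac{\Gamma^2}{\nu}.$$
Suppose that $\tau\le2\nu$ stages have been performed, $s$ of them of the second kind. Summing over these stages gives
$$\sum_{l\le\tau}(\pi-\pi_l)\cdot g_l\le(\Delta^2/2+\Gamma^2)\sqrt\nu\le\nu/4 .$$
At the stages of the first kind, of which there are at most $\nu$, we have $\pi_l\cdot g_l<1/2$. At the others, $\pi_l\cdot g_l<-1$. Maximizing over $\pi$, we obtain
$$0\le q\Big(\sum_{l\le\tau}g_l\Big)\le\frac{3\nu}4-s.\tag{4}$$
Thus $s\le3\nu/4$ and $\tau\le7\nu/4$. The process therefore stops before stage $2\nu$. Since $q$ is symmetric, (4) shows that the selected vectors $d_1,\dots,d_\nu$ and $a_1,\dots,a_s$ form a record.

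*Step 5: the contradiction.* At the end of the process, $c_\alpha'=c_\alpha+t_\alpha b_\alpha\in\operatorname{cl}C$, where
$$b_\alpha=\frac1\nu\sum_{i\le s}(a_i+u_{i\alpha}+\xi_{i\alpha})
=\frac1\nu\sum_{i\le\nu}d_i+\Big[\frac{\nu-s}{\nu}\,\frac{w}{\nu-s}+\frac1\nu\sum_{i\le s}u_{i\alpha}\Big]+\frac1\nu\sum_{i\le s}\xi_{i\alpha}.$$
The first term lies in $A$, the bracket lies in $\operatorname{co}B$, and the last term eventually lies in $N$. This contradicts (1). ∎

*Proof of Theorem 3.1.* The same argument proves both versions. Let $\iota_h:L\to L^k$ be the injection of the $h$th factor.

Assume (b). Lemma 4.1 gives $\pi$ such that $\pi\ge1$ on $\sigma^{-1}(e)$ and $\{\pi\ge1\}$ is jointly blocked, with some margin $U$. Since $\pi$ is bounded below on this affine subspace, it vanishes on $\ker\sigma$. Hence $\pi=p^*\circ\sigma$, where $p^*=\pi\circ\iota_1\in L^*$ and $p^*\cdot e\ge1$.

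Fix $h$. Let $A\subset\{p^*\ge1\}$ be finite, and let $B\subset\iota_h^{-1}(U)$ have a bounded convex hull. Choose $N$ and $(c_\alpha,t_\alpha)$ satisfying (1) for $\iota_hA$ and $\iota_hB$. If $c_\alpha^h+t_\alpha^hb\in\operatorname{cl}C_h$ for some $b\in A+\operatorname{co}B+\iota_h^{-1}(N)$, then $c_\alpha+t_\alpha\iota_hb\in\operatorname{cl}C$, contrary to (1). So $\iota_h^{-1}(U)$ is a margin for $\{p^*\ge1\}$ relative to $C_h$ at $z^h$. This proves (a).

Assume (a), and normalize $p^*\cdot e=k$. Let $U_h$ be a margin for $\{p^*\ge1\}$ relative to $C_h$. We show that $\prod U_h$ is a margin for $\sigma^{-1}(e)$. Given $A$ and $B$, let
$$A_h=\{a^h\mid a\in A,\ p^*\cdot a^h\ge1\},$$
and let $B_h$ be the $h$th projection of $B$. Choose $N_h$ and an approach satisfying (1) for $A_h$, $B_h$ and $C_h$. Reindex the $k$ approaches by the product of their index sets.

Each $a\in A$ has a component with $p^*\cdot a^h\ge1$. For this $h$ and every $b\in a+\operatorname{co}B+\prod_l N_l$, we have $c_\alpha^h+t_\alpha^hb^h\notin\operatorname{cl}C_h$. This proves (b). ∎

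The ingredients of this proof have several sources. The statement of Lemma 4.1 is akin to the multidirectional mean value inequality of Clarke and Ledyaev (1994). Chaining finitely many small feasible moves is the device by which Rockafellar (1979) proves that Clarke's tangent cone is convex. The use of sets of directions in place of single ones appears in Borwein and Strojwas (1985). Steps 3 and 4 are an approachability argument in the sense of Blackwell (1956), in the no-regret form of Abernethy, Bartlett and Hazan (2011), and the projection estimate is that of Zinkevich (2003). The number of moves is bounded before the approach is chosen, which is why completeness is not needed.

*Proof of Theorem 2.1.* By Theorem 3.1, it suffices to show that $\sigma^{-1}(e)$ is jointly linearly blocked for a suitable $e$. We use the constant base point $z$ and a scale $t$ common to all agents. The set $z+t(A+\operatorname{co}B+N)$ is open, so we only have to show that it misses $C$ for a sequence of values of $t$ tending to $0$.

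*Case* (i). After renumbering, $C_1$ is epi-Lipschitzian at $z^1$, with data $v$, $W$ and $\varepsilon\le1$. Put $e=-v$. Choose $V\in\mathcal N$ such that the sum of $2k+1$ copies of $V$ lies in $W$, and take $U=N=V^k$. Given $A$ and $B$, let $M$ be the first projection of $A+\operatorname{co}B$. By boundedness, all small $t\in(0,\varepsilon)$ satisfy
$$t\big(M+[0,1](v-\sigma(\operatorname{co}B))\big)\subset V .$$
Suppose that, for such a $t$, we have $z+tb\in C$ with $b=a+\sum_l\theta_lu_l+\xi$. Here $a\in A$, $u_l\in B$, $\xi\in N$, and the $\theta_l$ are positive with sum $1$.

Starting from $z^1+tb^1\in C_1$, add successively the vectors
$$t\theta_l\,(v-\sigma(u_l)-\sigma(\xi))\in t\theta_l(v+W).$$
The starting point and each point reached have the form $z^1+v'+t\xi^1-ts\,\sigma(\xi)$, with $v'\in V$ and $s\in[0,1]$. They therefore lie in $z^1+W$ and, by induction, in $C_1$. The last point is $z^1+tb^1-t\sigma(b)$. Together with the other components of $z+tb$, it forms an element $c$ of $C$ with $\sigma(c-z)=0$. This contradicts weak Pareto optimality.

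*Case* (ii). Let $e\in O$ and $V=(O-e)\cap(e-O)$. Choose $W'\in\mathcal N$ with $W'+W'\subset W$. Take $U=\sigma^{-1}(V/2)$, which is convex, and $N=U\cap(W')^k$. Given $A$ and $B$, for large $\nu$ we have $t_\nu\le1$ and $t_\nu(A+\operatorname{co}B)\subset(W')^k$. Every $b\in A+\operatorname{co}B+N$ then satisfies $t_\nu b\in W^k$ and $\sigma(t_\nu b)\in t_\nu(e+V)\subset t_\nu O$. By (ii), $z+t_\nu b\notin C$. ∎

*Proof of Corollary 2.1.* We verify (ii) by adapting the decomposition argument of Mas-Colell (1986). By induction, (R) extends from two terms to $k$ terms. Let $V$ be a convex member of $\mathcal N$ associated with $W$ in this extension. Put $e=\sum e_i+\sum e_j'$ and $O=e+V$.

Suppose that $\omega+\sum y_j-\sum x_i=t(e+w)$, with $x_i$ and $y_j$ as in (ii), $t\in(0,\varepsilon)$ and $w\in V$. The vectors
$$a_i=x_i/t+e_i,\qquad a_j'=(\hat y_j-y_j)/t+e_j'$$
belong to $L_+$, and $\sum a_i+\sum a_j'+w=(\omega+\sum\hat y_j)/t\ge0$. Hence $w=\sum w_i+\sum w_j'$, with all terms in $W$, $a_i+w_i\ge0$ and $a_j'+w_j'\ge0$. By (P) and (Y),
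$$x_i+t(e_i+w_i)=t(a_i+w_i)\in P_i^*,$$
$$y_j-t(e_j'+w_j')=\hat y_j-t(a_j'+w_j')\in Y_j .$$
These points form a feasible allocation, a contradiction. ∎

*Proof of Corollary 3.1.* Let the distinguished index be $1$. Lemma 4.1 of Bonnisseau and Cornet (1988) states that, if $z^h\in\operatorname{cl}C_h$ and $\sum z^h\notin\operatorname{int}C_1+\sum_{h\ge2}C_h$, then $0\notin I_{C_1}(z^1)+\sum_{h\ge2}J_{C_h}(z^h)$. Hence $\sum_hT_h$ misses the open convex cone $-Q$. The proof of case (ii) above now applies to the sets $T_h$ at the points $0$, with $O=-Q$ and $W=L$. ∎

*Proof of Corollary 3.2.* Give $L^k$ the maximum norm. We may assume that there are a compact set $K$ and $\rho>0$ such that $c^1+tu\in\operatorname{cl}C_1+tK$ whenever $c^1\in\operatorname{cl}C_1$ is near $z^1$, $t>0$ is small and $\|u\|\le\rho$. Cover $K$ by finitely many balls of radius $\rho/4$, with centers $e_l$.

Suppose that there is no non-zero price. By Theorem 3.1, no set $\sigma^{-1}(e_l)$ is jointly blocked. Apply this with $U=N$ the open ball of radius $\rho/(8k)$. We obtain finite sets $A_l\subset\sigma^{-1}(e_l)$ such that, for all $c\in\operatorname{cl}C$ near $z$ and all small $t>0$, some $b\in A_l+2U$ satisfies $c+tb\in\operatorname{cl}C$. Note that $\|\sigma(b)-e_l\|\le\rho/4$.

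Let $c\in\operatorname{cl}C$ be near $z$, let $w\ne0$ be small, and put $t=\|w\|/\rho$. Replace $c^1$ by a point $c^1+w-t\kappa\in\operatorname{cl}C_1$ with $\kappa\in K$. Then make the move $tb$ associated with a center within $\rho/4$ of $\kappa$. The result is a point $c'\in\operatorname{cl}C$ with
$$\|c'-c\|\le M\|w\|,\qquad\|w-\sigma(c'-c)\|\le\|w\|/2,$$
where $M$ does not depend on $c$ or $w$.

Now use the standard open mapping iteration: start from $z$ and apply this construction to the successive residuals. For every small $w$, it gives a Cauchy sequence $(c_\nu)$ in $\operatorname{cl}C$, within $2M\|w\|$ of $z$, with $\sigma(c_\nu-z)\to w$. So $w\in\operatorname{cl}Z$, and $w\in Z$ if $L$ is complete. This contradicts the assumption. ∎

*Proof of Proposition 2.1.* (a) The cone property follows by rescaling, and the empty set is linearly blocked. Only the inclusion in $N_C(x)$ needs an argument. Let $p\in\Lambda_C(x)$ and $p\cdot v=1$. Then (1), with $A=\{v\}$ and $B=\{0\}$, shows that $v\notin T_C(x)$. Hence $p\le0$ on the cone $T_C(x)$.

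(b) The stated set is $N_C(x)$ [Bonnisseau and Cornet (1988, Proposition 2.1)]. If $p$ belongs to it, then (1) holds for every finite $A\subset\{p\ge1\}$, with $U=N=\{|p|<1/3\}$ and $c_\alpha=x$. So $p\in\lambda_C(x)$.

(c) Put $g=f'(x)$. The estimate $g\cdot(c-x)\le o(\|c-x\|)$ holds on $C$, hence on $\operatorname{cl}C$. Taking $c_\alpha=x$ and for $U=N$ the open ball of radius $1/(3\|g\|)$, we get $g\in\lambda_C(x)$.

If $p\notin\mathbb R_+g$, there is $v$ with $p\cdot v=1$ and $g\cdot v<0$. Along a linear approach, $\|c_\alpha-x\|=O(t_\alpha)$. So eventually $f(c_\alpha+t_\alpha v)\le t_\alpha\,g\cdot v+o(t_\alpha)<0$, and $p\notin\lambda_C(x)$. ∎

*Proof of Proposition 3.1.* We first prove (b) together with the inclusion $\subset$ in (a). Let $p\in\Lambda_C(x)$, with margin $U$. In case (a), let $f=d_C$ and choose $\rho>0$ such that $U$ contains the closed ball of radius $2\rho$. In case (b), let $f=\delta_C$ and $\rho=1$.

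Fix a finite dimensional subspace $F$ with a Euclidean norm $|\cdot|$, and a number $R>0$. The set $S=\{u\in F\mid p\cdot u=1,\ |u|\le R\}$ is compact. In case (a), let $B$ be the above ball and $A\subset S$ a finite $\rho$-net of $S$ for the norm of $L$. In case (b), let $B\subset U$ be a Euclidean ball of $F$ centered at $0$, and let $A\subset S$ be finite with $S\subset A+B$.

For the approach given by (1), put $g_\alpha(u)=f(c_\alpha+t_\alpha u)/t_\alpha$ for $u\in F$. This function is lower semicontinuous, non-negative, zero at $0$, and at least $\rho$ on $S$. Minimize
$$g_\alpha(u)-\frac\rho2\,p\cdot u+\frac{\rho}{R^2}|u|^2$$
over $\{u\in F\mid p\cdot u\le1,\ |u|\le R\}$. The value at $0$ is $0$, and the value is at least $\rho/2$ wherever a constraint is binding. So a minimizer $u_\alpha$ is interior. Therefore
$$\ell_\alpha=\frac\rho2\,p|_F-\frac{2\rho}{R^2}\langle u_\alpha,\cdot\rangle$$
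is a Fréchet subgradient at $0$ of $f(y_\alpha+\cdot)$ on $F$, where $y_\alpha=c_\alpha+t_\alpha u_\alpha\to x$. It lies within $2\rho/R$ of $(\rho/2)p|_F$. As $R$ and $F$ are arbitrary, $(\rho/2)p\in\partial_Af(x)$. This gives the inclusion in (a), and also (b), since $\partial_A\delta_C(x)$ is a cone.

For the converse in (a), let $p\in\partial_Ad_C(x)$, let $A\subset\{p\ge1\}$ be finite, and let $\varepsilon>0$. Apply the definition of $\partial_A$ with $F$ the span of $A$. We find $y$ with $\|y-x\|<\varepsilon$, and then $t\in(0,\varepsilon)$, such that
$$d_C(y+ta)\ge d_C(y)+3t/4\quad\text{for all }a\in A.$$
Choose $c\in C$ with $\|c-y\|\le d_C(y)+t/4$. Then $\|c-x\|<3\varepsilon$, and $d_C(c+ta)\ge t/2$ for all $a\in A$. Letting $\varepsilon\to0$ gives an approach satisfying (1), with $U=N$ the open ball of radius $1/4$. So $p\in\Lambda_C(x)$.

(c) Let $v\notin T_C(x)$. There are a convex $U\in\mathcal N$ and an approach along which $c_\alpha+t_\alpha(v+2U)$ misses $\operatorname{cl}C$. So $\{v\}$ is blocked, and Lemma 4.1 with $k=1$ gives $p\in\Lambda_C(x)$ with $p\cdot v\ge1$. Together with Proposition 2.1(a), this shows that $T_C(x)$ is the polar of $\Lambda_C(x)$. The bipolar theorem concludes the proof. ∎
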